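# A short proof of the approximation theorem for the improvement function reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improvement function reformulation of Schwarze and Stein encloses the minimal point graph of a nonconvex parametric optimization problem in a set $\mathcal R$. For problems on compact sets with a continuous objective and $C^1$ constraints, and under a combination of fiber and unfolded Mangasarian-Fromovitz conditions, they proved that $\mathcal R$ lies between the closure of this graph and the inner limit of the graphs of $\varepsilon$-minimal points. We give a short, self-contained proof under the same assumptions. Derivatives enter through a single application of the mean value theorem.

We also show that the inner limit lies in $\mathcal R$ without any constraint qualification, so that under their assumptions the two sets are equal. The corresponding results for generalized Nash equilibrium problems follow.

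**Key words:** Parametric optimization; improvement function; $\varepsilon$-minimal point; Slater point; Mangasarian-Fromovitz constraint qualification; generalized Nash equilibrium problem.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$ be nonempty and compact, and let $f,\omega:X\times T\to\mathbb R$ be continuous. For $t\in T$ we write $S(t)$ and $v(t)$ for the minimal point set and the minimal value of

$$P(t):\qquad \min_x\ f(x,t)\quad\text{s.t.}\quad x\in\Omega(t):=\{x\in X\mid \omega(x,t)\le 0\}.$$

The graphs of feasible, minimal and $\varepsilon$-minimal points are

$$\begin{aligned}
G&:=\{(x,t)\in X\times T\mid \omega(x,t)\le0\},\\
\mathcal S&:=\{(x,t)\in G\mid f(x,t)=v(t)\},\\
\mathcal S_\varepsilon&:=\{(x,t)\in G\mid f(x,t)\le v(t)+\varepsilon\},\qquad\varepsilon>0.
\end{aligned}$$

The compact set $G$ is assumed to be nonempty.

The set $\mathcal S$ is a basic object in bilevel optimization and in game theory, but it need not be closed. Building on the nonparametric theory in [9], Schwarze and Stein [7, 8] use the improvement function

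$$\psi(x,s,t):=\max\{\omega(x,t),\,f(x,t)-f(s,t)\}$$

to enclose it in the set

$$\mathcal R:=\{(s,t)\in G\mid s\text{ minimizes }\psi(\cdot,s,t)\text{ over }X\},$$

which can be approximated by branch-and-bound [6]. They first give conditions for $\mathcal R=\mathcal S$. Their main theorem [7, Th. 2.22] also admits certain degenerate parameters at which this identity fails. Under the conditions collected in Assumption 2.6 below, it states

$$\operatorname{cl}\mathcal S\ \subseteq\ \mathcal R\ \subseteq\ \liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon. \tag{1}$$

The only proof of (1) known to us is the one in [7, Lem. 2.19, Lem. 2.20]. It shows that a degenerate minimal point is an isolated feasible point, and that this point disappears when the parameter moves against an unfolded Mangasarian-Fromovitz vector. The latter step maximizes the nonsmooth function $\omega$ over a sequence of line segments and takes limits of maximal points, directional derivatives and active index sets. The proof then combines two Mangasarian-Fromovitz vectors into a feasible ray and applies a semicontinuity theorem to a truncated problem. All numbering and comparisons in this paper refer to the preprint [7]. Of the journal version [8] and of [6] we have seen only abstracts.

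The aim of this paper is a simpler proof of (1). We keep the direction in which [7] moves the parameter, and make two changes.

- We translate feasible points of the perturbed problem back to the original parameter, where they become Slater points. This replaces the isolation argument and the maximization over segments.
- We approximate the given point of $\mathcal R$ by a Slater point and hold that point fixed while the parameter moves. No feasible ray or truncated problem is needed, and one convergent subsequence finishes the proof.

The tools are classical. The translation step is the familiar fact that a Mangasarian-Fromovitz vector is hypertangent to the feasible set (cf. [2, Sec. 2.4]). Such vectors in the joint space of variables and parameters occur in the sensitivity analysis of Gollan [3], and the persistence of Slater points is a standard device in parametric optimization [1]. Related descriptions of closures are known in generalized semi-infinite optimization [4, 5]. No result from these sources, or from [7, 8, 9], is assumed below.

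Section 2 proves (1), together with the conditions for $\mathcal R=\mathcal S$ from [7]. It also shows that the reverse of the second inclusion in (1) needs no constraint qualification, which answers a question from [7, Sec. 4]. Section 3 transfers the results to generalized Nash equilibrium problems, and Section 4 contains final remarks.

## 2 The reformulation of parametric problems

### 2.1 A description by Slater points

This subsection uses only continuity and compactness. The set of Slater points

$$\Omega_<(t):=\{x\in X\mid\omega(x,t)<0\}$$

satisfies $\operatorname{cl}\Omega_<(t)\subseteq\Omega(t)$. We start with a direct proof of the description of $\mathcal R$ from [7, Lem. 2.2].

**Lemma 2.1.** *A point $(s,t)\in G$ lies in $\mathcal R$ if and only if $f(s,t)\le f(x,t)$ holds for all $x\in\Omega_<(t)$ or, equivalently, for all $x\in\operatorname{cl}\Omega_<(t)$.*

*Proof.* Since $\psi(s,s,t)=0$, the point $s$ fails to minimize $\psi(\cdot,s,t)$ exactly if some $x\in X$ satisfies both $\omega(x,t)<0$ and $f(x,t)<f(s,t)$. The continuity of $f$ permits the passage to the closure. □

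**Corollary 2.2.** *Let $(s,t)\in\mathcal R$, and suppose that*

$$S(t)\cap\operatorname{cl}\Omega_<(t)\neq\emptyset\qquad\text{or}\qquad S(t)=\Omega(t). \tag{2}$$

*Then $(s,t)\in\mathcal S$.*

*Proof.* In the first case Lemma 2.1 gives $f(s,t)\le v(t)$. In the second case every feasible point is minimal. □

The inner limit in (1) consists of the limits of families $y_\varepsilon\in\mathcal S_\varepsilon$ for $\varepsilon\searrow0$. It satisfies

$$\liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon=\bigcap_{\varepsilon>0}\operatorname{cl}\mathcal S_\varepsilon. \tag{3}$$

Indeed, the sets are nested, so such a family eventually lies in each of them. Conversely, for $y$ in the intersection one may choose $y_\varepsilon\in\mathcal S_\varepsilon$ with $\|y_\varepsilon-y\|\le\varepsilon$.

**Lemma 2.3.** *The inclusions $\operatorname{cl}\mathcal S\subseteq\liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon\subseteq\mathcal R$ hold.*

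*Proof.* The first inclusion follows from (3) and $\mathcal S\subseteq\mathcal S_\varepsilon$. For the second, let $(s_\varepsilon,t_\varepsilon)\in\mathcal S_\varepsilon$ converge to $(s,t)$, which then lies in $G$. Any $x\in\Omega_<(t)$ belongs to $\Omega(t_\varepsilon)$ for small $\varepsilon$, so that $f(s_\varepsilon,t_\varepsilon)\le f(x,t_\varepsilon)+\varepsilon$. In the limit we obtain $f(s,t)\le f(x,t)$, and Lemma 2.1 applies. □

### 2.2 Mangasarian-Fromovitz vectors and optimal points

For the rest of Section 2 we assume, as in [7], that

$$\omega=\max_{j\in J}\omega_j,\qquad X=\{x\in\mathbb R^n\mid\xi_k(x)\le0,\ k\in K\}$$

with finite index sets $J$ and $K$. The functions $\omega_j$ are $C^1$ on $X\times T$ (that is, on an open set containing it), and the functions $\xi_k$ are $C^1$ on $\mathbb R^n$. We regard all $\omega_j$ and $\xi_k$ as functions of $(x,t)$ and call them the *constraints*. The objective $f$ remains merely continuous.

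**Definition 2.4.** *A vector $d=(d_x,d_t)\in\mathbb R^n\times\mathbb R^r$ is an* MF vector *at $(x,t)\in G$ if $Dg(x,t)\,d<0$ holds for every constraint $g$ with $g(x,t)=0$. The* unfolded MFCQ (uMFCQ) *holds at $(x,t)$ if $t\in\operatorname{int}T$ and an MF vector exists. The* fiber MFCQ (fMFCQ) *holds at $(x,t)$ if an MF vector with $d_t=0$ exists.*

These are the constraint qualifications from [7, Def. 2.11, Def. 2.16]. We use both only through the next lemma.

**Lemma 2.5.** *Let $d=(d_x,d_t)$ be an MF vector at $(x,t)\in G$, and suppose that $(x^\ell,t-\delta_\ell d_t)\in G$ for some sequences $x^\ell\to x$ and $\delta_\ell\searrow0$. Then $x\in\operatorname{cl}\Omega_<(t)$.*

*Proof.* We claim that each constraint $g$ satisfies $g(x^\ell+\delta_\ell d_x,t)<0$ for large $\ell$. If $g(x,t)<0$, this follows from continuity. If $g(x,t)=0$, the mean value theorem provides points $z^\ell\to(x,t)$ with

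$$g(x^\ell+\delta_\ell d_x,\,t)=g(x^\ell,\,t-\delta_\ell d_t)+\delta_\ell\,Dg(z^\ell)\,d .$$

The first summand is nonpositive, and $Dg(z^\ell)\,d\to Dg(x,t)\,d<0$, which proves the claim. There are finitely many constraints, so $x^\ell+\delta_\ell d_x\in\Omega_<(t)$ for large $\ell$. These points converge to $x$. □

The choice $d_t=0$ and $x^\ell=x$ gives the well-known implication

$$\text{fMFCQ at }(x,t)\quad\Longrightarrow\quad x\in\operatorname{cl}\Omega_<(t). \tag{4}$$

At this point the exactness results of [7] are already proved. By Corollary 2.2 and Lemma 2.3, we have $\mathcal R=\mathcal S$ whenever (2) holds at all $t$ with $\Omega(t)\ne\emptyset$. This is [7, Th. 2.6], since by compactness the first alternative in (2) says that $f(\cdot,t)$ has the same minimal value on $\operatorname{cl}\Omega_<(t)$ as on $\Omega(t)$. Condition (2) holds in particular if $\Omega(t)$ is a singleton or, by (4), if some minimal point satisfies the fMFCQ. This yields [7, Th. 2.14].

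### 2.3 Degenerate parameters and ε-optimal points

Since $T$ is the disjoint union of its interior and its boundary, the following assumption is precisely the conjunction of Assumptions 2.17 and 2.18 in [7].

**Assumption 2.6.** *At each $\bar t\in T$ with $\Omega(\bar t)\neq\emptyset$ at least one of the following conditions is satisfied.*

*a) The fMFCQ holds at $(x,\bar t)$ for some $x\in S(\bar t)$.*

*b) The set $\Omega(\bar t)$ has exactly one element.*

*c) We have $\bar t\in\operatorname{int}T$ and $S(\bar t)=\{\bar x\}$, the uMFCQ holds at $(\bar x,\bar t)$, and the fMFCQ holds at $(x,\bar t)$ for all $x\in\Omega(\bar t)\setminus\{\bar x\}$.*

**Lemma 2.7.** *Let $(\bar s,\bar t)\in\mathcal R$, and let one of the conditions a), b), c) hold at $\bar t$. Then $(\bar s,\bar t)\in\operatorname{cl}\mathcal S_\varepsilon$ for every $\varepsilon>0$.*

*Proof.* We may assume $(\bar s,\bar t)\notin\mathcal S$. By Corollary 2.2, condition (2) then fails at $\bar t$, which rules out a) and b). Hence c) holds with $\bar x\ne\bar s$, and (4) gives $\bar s\in\operatorname{cl}\Omega_<(\bar t)$. Fix $\varepsilon>0$. Every neighborhood of $\bar s$ contains a point

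$$s\in\Omega_<(\bar t)\qquad\text{with}\qquad f(s,\bar t)<f(\bar s,\bar t)+\varepsilon,$$

so it suffices to prove $(s,\bar t)\in\operatorname{cl}\mathcal S_\varepsilon$ for each such $s$.

Let $(d_x,d_t)$ be an MF vector at $(\bar x,\bar t)$ and put $t^\ell:=\bar t-d_t/\ell$. For large $\ell$ we have $t^\ell\in T$ and $s\in\Omega(t^\ell)$, so we can choose $x^\ell\in S(t^\ell)$. As $G$ is compact, we may pass to a subsequence with $x^\ell\to x^*\in\Omega(\bar t)$.

The limit $x^*$ lies in $\operatorname{cl}\Omega_<(\bar t)$. This follows from Lemma 2.5 if $x^*=\bar x$, and from c) and (4) otherwise. Lemma 2.1 therefore yields

$$f(s,\bar t)<f(\bar s,\bar t)+\varepsilon\le f(x^*,\bar t)+\varepsilon .$$

By continuity, $f(s,t^\ell)<f(x^\ell,t^\ell)+\varepsilon=v(t^\ell)+\varepsilon$ for large $\ell$. Thus $(s,t^\ell)\in\mathcal S_\varepsilon$, and these points converge to $(s,\bar t)$. □

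Together with (3), Lemmas 2.3 and 2.7 prove (1), with equality in place of the second inclusion.

**Theorem 2.8.** *Under Assumption 2.6 we have*

$$\operatorname{cl}\mathcal S\ \subseteq\ \mathcal R\ =\ \liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon .$$

**Example 2.9.** Let $X=[-1,3]$ be described by its two linear bounds, and let $T=[-1,1]$, $f(x,t)=x$ and $\omega(x,t)=x^2(1-x)-t$. For $t\neq0$ the minimal point lies in $(-1,0)\cup(1,3)$, where $D_x\omega\ne0$, so a) holds. At $\bar t=0$ we have $\Omega(0)=\{0\}\cup[1,3]$ and $\Omega_<(0)=(1,3]$, and c) holds with $\bar x=0$ and the MF vector $(0,1)$. Hence $\mathcal R\setminus\mathcal S=\{(1,0)\}$.

At $t^\ell=-1/\ell$ all feasible points exceed $1$. Each Slater point $s<1+\varepsilon$ of $P(0)$ is therefore $\varepsilon$-minimal for $P(t^\ell)$ when $\ell$ is large, as in the proof of Lemma 2.7.

## 3 Consequences for generalized Nash equilibrium problems

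### 3.1 The setting

Each player $\nu=1,\dots,N$ chooses $x^\nu$ from a nonempty compact box $B^\nu$. Let $B$ be the product of these boxes, and let $x^{-\nu}\in B^{-\nu}$ collect the decisions of the other players. Given continuous functions $\theta^\nu,\omega^\nu:B\to\mathbb R$, player $\nu$ solves

$$P^\nu(x^{-\nu}):\qquad\min_{y^\nu\in B^\nu}\ \theta^\nu(y^\nu,x^{-\nu})\quad\text{s.t.}\quad\omega^\nu(y^\nu,x^{-\nu})\le0 .$$

This is $P(t)$ with $X=B^\nu$, $T=B^{-\nu}$ and $t=x^{-\nu}$. We regard the associated sets $G^\nu\neq\emptyset$, $\mathcal S^\nu$, $\mathcal S^\nu_\varepsilon$ and $\mathcal R^\nu$ as subsets of $B$. In this section we put

$$G:=\bigcap_{\nu=1}^N G^\nu,\qquad E:=\bigcap_{\nu=1}^N\mathcal S^\nu,\qquad E_\varepsilon:=\bigcap_{\nu=1}^N\mathcal S_\varepsilon^\nu,\qquad\mathcal R:=\bigcap_{\nu=1}^N\mathcal R^\nu .$$

The elements of $E$ and $E_\varepsilon$ are the generalized Nash equilibria and $\varepsilon$-equilibria, respectively.

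### 3.2 Equilibria and ε-best responses

**Assumption 3.1.** *Each $\omega^\nu$ is the maximum of finitely many $C^1$ functions, and each $B^\nu$ is described by its linear bounds. For every $x\in G$ and every $\nu$, the problem of player $\nu$ satisfies one of the conditions a), b), c) from Assumption 2.6 at $\bar t=x^{-\nu}$.*

This is the conjunction of Assumptions 3.11 and 3.12 in [7], where $\operatorname{bd}B^\nu$ in the latter is to be read as $\operatorname{bd}B^{-\nu}$. The next result contains [7, Th. 3.14].

**Theorem 3.2.** *In the setting of Section 3.1 we have*

$$\operatorname{cl}E\ \subseteq\ \liminf_{\varepsilon\searrow0}E_\varepsilon\ \subseteq\ \bigcap_{\nu=1}^N\liminf_{\varepsilon\searrow0}\mathcal S^\nu_\varepsilon\ \subseteq\ \mathcal R .$$

*Under Assumption 3.1 the last inclusion is an equality.*

*Proof.* The sets $E_\varepsilon$ are nested, so the analogue of (3) holds for them. The first two inclusions thus follow from $E\subseteq E_\varepsilon\subseteq\mathcal S^\nu_\varepsilon$, and the third from Lemma 2.3. Under Assumption 3.1, let $x\in\mathcal R\subseteq G$. Lemma 2.7 applies to $(x^\nu,x^{-\nu})\in\mathcal R^\nu$ for each $\nu$, and (3) gives $x\in\liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon^\nu$. □

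In the same way, Corollary 2.2 gives $\mathcal R=E$ if, for all $x\in G$ and all $\nu$, the problem of player $\nu$ satisfies (2) at $x^{-\nu}$. In view of (4), this recovers [7, Th. 3.4, Th. 3.8].

## 4 Final remarks

Schwarze and Stein ask in [7, Sec. 4] for conditions under which $\mathcal R$ contains $\liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon$ or, for games, $\liminf_{\varepsilon\searrow0}E_\varepsilon$. By Lemma 2.3 and Theorem 3.2, the standing continuity and compactness assumptions suffice. Their other question, when $\mathcal R$ equals $\operatorname{cl}\mathcal S$ or $\operatorname{cl}E$, is not addressed here.

The proof of Lemma 2.7 uses $\bar t\in\operatorname{int}T$ only to ensure $t^\ell\in T$. Theorem 2.8 therefore remains true if, in condition c), interiority and the uMFCQ are replaced by the existence of an MF vector at $(\bar x,\bar t)$ with $\bar t-\delta d_t\in T$ for all small $\delta>0$. As [7, Ex. 2.21] shows, some restriction at boundary parameters is needed. The same effect appears in Example 2.9 with $T=[0,1]$. There $v\le0$ holds on $T$, so the point $(1,0)\in\mathcal R$ lies outside $\operatorname{cl}\mathcal S_\varepsilon$ for all $\varepsilon<1$.
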